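# Unequal Partitions of Sparse Erdős–Rényi Graphs of Large Degree Break the Min–Max Symmetry of Random Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph partitioning is one of the basic special cases of the quadratic assignment problem. Paul, Shao and Stanley argued that, when one matrix is random, the minimum and maximum costs lie symmetrically about the cost of a random assignment. They proposed this symmetry in particular for partitions of random graphs into two parts of any size. Here we prove that it fails for every fixed unequal ratio of part sizes in Erdős–Rényi graphs of sufficiently large fixed average degree. The maximum lies further from the random cost than the minimum does, by an amount between two positive multiples of the number of vertices $N$. The two multiples do not depend on the degree. With bounded independent edge weights of nonzero third moment, the asymmetry has the same order and the sign of that moment. For these problems the symmetric formula is correct up to an error $O(N)$, and no symmetric formula does better.

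---

The quadratic assignment problem (QAP) [1] asks for the permutation $p$ that minimizes or maximizes

$$C=\sum_{i<j}A_{ij}B_{p(i)p(j)},\tag{1}$$

where $A$ and $B$ are symmetric $N\times N$ matrices. If $B$ is the adjacency matrix of a complete bipartite graph with parts of sizes $n$ and $N-n$, then $C$ is the weight of the cut produced by a partition of the graph $A$ into parts of those sizes.

Paul, Shao and Stanley [2] used the replica method to argue that, for random $A$ with entries of standard deviation $\sigma_A$,

$$C_{\max/\min}=C_{\rm rand}\pm\sigma_Af(B)N^{3/2}.\tag{2}$$

Here $C_{\rm rand}$ is the mean cost of a random permutation. Equation (2) implies

$$C_{\max}-C_{\rm rand}=C_{\rm rand}-C_{\min}.\tag{3}$$

Zdeborová and Boettcher [3] had conjectured (3), up to $o(N)$, for bisections of random regular graphs, and had noted that their reasoning does not cover Erdős–Rényi graphs. Ref. [2] proposed, with numerical support, that (3) extends to Erdős–Rényi graphs, to weighted graphs and to parts of any size.

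Rigorous work supports this picture at leading order. At average degree $k$, both sides of (3) have order $\sqrt k\,N$. Dembo, Montanari and Sen [4] identified this term for bisections, with an error $O(k^{1/3})N$ in the Erdős–Rényi case. Sen [5] and Jagannath and Sen [6] treated more general problems, including unequal parts, with error $o(\sqrt k)N$. These errors are too large to decide whether (3) holds.

Here we find the order and the sign of the defect in (3). Let $w$ be a bounded random variable with $\mathbb Ew^2=1$, and put $\mu_3=\mathbb Ew^3$. Each pair $i<j$ independently receives a copy of $w$ as its weight $A_{ij}$ with probability $k/N$, and weight zero otherwise. The unweighted graph is the case $w=1$. Let $n=rN+O(1)$ and

$$\Delta_N=\mathbb E[C_{\max}+C_{\min}]-2C_{\rm rand},\qquad C_{\rm rand}=\frac kN\,n(N-n)\,\mathbb Ew .$$

**Theorem.** *For every $r\in(0,1)$ with $r\ne1/2$ there are constants $0<c_r<c_r'$ with the following property. If $\mu_3\neq0$, then for every fixed $k\ge k_0(r,w)$,*

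$$c_r\le\liminf_{N\to\infty}\frac{\Delta_N}{\mu_3N}\le\limsup_{N\to\infty}\frac{\Delta_N}{\mu_3N}\le c_r'.\tag{4}$$

*If $\mu_3=0$, then $\limsup_N|\Delta_N|/N\to0$ as $k\to\infty$.*

Three observations show what this means for (2).

- By the Efron–Stein inequality, $C_{\max}$ and $C_{\min}$ have variance $O(N)$ at fixed $k$. The asymmetry is therefore present with probability tending to one.
- Under the hypotheses of (4), no choice of $f$ makes (2) correct up to $o(N)$, even if $f$ may depend on $k$ and on the whole law of $w$.
- Equation (2) does hold in expectation with error $O(N)$ as $N\to\infty$, with a constant independent of $k$, when $f$ is taken from Gaussian disorder. This is (A2) with uniform $\pi$, applied as in Appendix B. So (4) marks the exact limit of its accuracy.

We prove the theorem by changing the signs of the edges continuously. This family of models appears in [3], and we differentiate along it as in [7]. The derivative is governed by an average over three replicas, whose sign we obtain from a reflection argument.

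We may assume $r<1/2$. Put $m=1-2r$. We encode a partition by spins $\sigma_i=\pm1$, with $\sigma_i=-1$ on the smaller part, and write $y_i=\sigma_i-m$. Fix $\eta\in(0,1/4)$ and set

$$\kappa=m\sqrt\eta,\qquad \epsilon=k^{-1/2},\qquad\beta=k^{1/5}.$$

Limits are taken first in $N$ and then in $k$. The letter $D$ denotes constants depending only on $r$ and the law of $w$. Constants $D_\eta$ may also depend on $\eta$, and constants $D_k$ on both $\eta$ and $k$.

For $u\in[0,1]$ define, on the whole cube $\{\pm1\}^N$,

$$H_u=\sum_{i<j}W_{ij}\sigma_i\sigma_j+\sqrt{\frac\eta N}\sum_{i<j}g_{ij}y_iy_j+\kappa\sum_ig_iy_i-\frac K{2N}\Big(\sum_iy_i\Big)^2+H^{\rm pert}.\tag{5}$$

The ingredients are independent and are as follows.

- The variables $g_{ij}$, $g'_{ij}$ and $g_i$ are standard Gaussians.
- $W_{ij}$ is $\sqrt{\eta/N}\,g'_{ij}$ plus a centered compound Poisson variable of rate $(1-2\eta)k/N$. Each jump is a copy of $\epsilon w$ with probability $u$, and of $-\epsilon w$ otherwise.
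- The constant $K$ is large, and is chosen in Appendix B.
- $H^{\rm pert}$ is a standard small perturbation, specified in Appendix C. Expectations include its parameters.

Write $\langle\cdot\rangle$ for the Gibbs average with weights $e^{\beta H_u}$, and put

$$E_u=\frac1N\mathbb E\max H_u,\qquad \phi(x)=\frac1\beta\mathbb E\log\sum_\sigma e^{\beta(H_u+x\sigma_1\sigma_2)},\qquad F_u=\frac{\phi(0)}N .$$

In Appendix B we show that the model (5) retains the asymmetry:

$$\limsup_N\Big|\frac{\Delta_N}N-\frac{\sqrt k}2(E_0-E_1)\Big|\le D\eta^{1/4}+D_\eta k^{-1/2}.\tag{6}$$

In Appendix C we show that the temperature is low enough:

$$\limsup_N\sqrt k\,|F_u-E_u|\le D_\eta k^{-1/10}\log^2k.\tag{7}$$

Let $\phi_G$ be defined like $\phi$, but with the entries $W_{1j},W_{2j}$, $j\ge3$, replaced by centered Gaussians of the same variance. Appendix D shows that, for large $k$,

$$|\phi'''(x)-\phi_G'''(0)|\le D_\eta\big(\beta|x|+k^{-1/10}\big).\tag{8}$$

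Finally, Appendix E gives constants $0<a_r<b_r$, depending only on $r$, such that for all large $k$ and every $u$,

$$a_r\le\liminf_N\big(-\phi_G'''(0)\big)\le\limsup_N\big(-\phi_G'''(0)\big)\le b_r.\tag{9}$$

These four statements imply the theorem. Differentiating the Poisson rates and using exchangeability gives

$$\frac{dF_u}{du}=\frac{(N-1)(1-2\eta)k}{2N}\,\mathbb E_w\big[\phi(\epsilon w)-\phi(-\epsilon w)-2\epsilon w\phi'(0)\big].$$

The bracket equals $\frac13\epsilon^3w^3\phi'''(x)$ for some $|x|\le\epsilon|w|$. Combining this with (6)–(8), we find

$$\limsup_N\Big|\frac{\Delta_N}N+\frac{(1-2\eta)\mu_3}{12}\int_0^1\phi_G'''(0)\,du\Big|\le D\eta^{1/4}+D_\eta k^{-1/10}\log^2k.\tag{10}$$

The integrand is bounded at fixed $k$, so Fatou's lemma lets us insert (9). If $\mu_3\ne0$, choose $\eta$ small and then $k$ large so that the right side is below $|\mu_3|a_r/48$. This gives (4) with $c_r=a_r/48$ and $c_r'=b_r/6$. If $\mu_3=0$, let $k\to\infty$ and then $\eta\to0$.

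For random regular graphs we have only an elementary statement, in which the sign is reversed. A connected $k$-regular graph with $k\ge3$ and $N>k+1$ has an independent set of size at least $N/k$, by Brooks' theorem. For $r<1/k$ this gives $C_{\max}=kn$, while a connected set of $n$ vertices gives $C_{\min}\le(k-2)n+2$. The defect in (3) is then at most $-2r(1-kr)N+O(1)$. We do not treat regular graphs at fixed $r$ and large $k$, degrees that grow with $N$, or the original bisection conjecture of [3].

In summary, for Erdős–Rényi graphs of large fixed degree and any unequal ratio of part sizes, the mean and variance of the entries determine the optimal costs up to order $N$. At that order the third moment appears, and when it is nonzero it destroys the symmetry between minimum and maximum.

## Appendix A: Comparison with Gaussian disorder

We refine the Lindeberg method [8] so that its error is linear in the entropy of the maximizer. For sharp approximations of the distribution of such maxima, see [9].

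Let $T$ be a finite set and write $\operatorname{osc}v=\max v-\min v$ for $v\in\mathbb R^T$. Let $c,\tau_1,\dots,\tau_I\in\mathbb R^T$ with $\operatorname{osc}\tau_e\le1$. Let the $X_e$ be independent, centered, and satisfy Sakhanenko's condition

$$\mathbb E|X_e|^3e^{|X_e|/\ell}\le\ell\,\mathbb EX_e^2<\infty.\tag{A1}$$

Let the $Y_e$ be independent centered Gaussians with the same variances. Put $\mathcal M(X,c)=\mathbb E\max_t(c+\sum_eX_e\tau_e)_t$, and let $t_X$ be a maximizer. We prove that, for every strictly positive probability vector $\pi$ on $T$,

$$|\mathcal M(X,c)-\mathcal M(Y,c)|\le24\,\ell\,\max\Big\{\mathbb E\log\frac1{\pi(t_X)},\ \mathbb E\log\frac1{\pi(t_Y)}\Big\}.\tag{A2}$$

Set $\lambda=12\ell$, $L(b)=\lambda\log\sum_te^{b_t/\lambda}$ and $\Phi_j(b)=\mathbb EL(b+\sum_{e>j}Y_e\tau_e)$.

*Derivative bounds.* The gradient $p=\nabla\Phi_j$ is a probability vector. Each $p_t$ is a Gaussian average of a jointly log-concave function, so it is log-concave in $b$ by Prékopa's theorem [10].

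Along a line $b+xv$, put $s_t=(\log p_t)'$ and $\mathcal I(v)=\sum_tp_ts_t^2$. Then $|s_t|\le\operatorname{osc}v/\lambda$ and $s_t'\le0$. Since $p_t''=p_t(s_t^2+s_t')$ sums to zero, we have $\sum_tp_t|s_t'|=\mathcal I(v)$. It follows that

$$|\Phi_j'''|=\Big|\sum_tv_tp_t''\Big|\le\mathcal I(v)\operatorname{osc}v,\qquad |\mathcal I(v)'|=\Big|\sum_tp_t(s_t^3+2s_ts_t')\Big|\le\frac{3\operatorname{osc}v}\lambda\,\mathcal I(v).$$

The remainder after the second-order Taylor expansion of $\Phi_j(b+xv)$ is therefore at most

$$\tfrac16|x|^3e^{3|x|\operatorname{osc}v/\lambda}\,\mathcal I(v)\operatorname{osc}v,\tag{A3}$$

with $\mathcal I(v)$ evaluated at $b$. Also $s=Sv$, where $S=\operatorname{diag}(p)^{-1}\nabla^2\Phi_j$ is self-adjoint on $L^2(p)$ and $0\le S\le1/\lambda$.

*One replacement.* With $\nu$ ranging over probability vectors, define

$$V_j^+(b)=\max_\nu\Phi_j(b+\lambda\log\nu),\qquad V_j^-(b)=\min_\nu\Phi_j(b-\lambda\log\nu).$$

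We claim that

$$\pm\big[\mathbb EV_j^\pm(b+X_j\tau_j)-V_{j-1}^\pm(b)\big]\ge0.\tag{A4}$$

Drop the index $j$ from $X,Y,\tau$, and put $\varsigma^2=\mathbb EX^2$. By (A1), $\varsigma\le\ell$. Let $\nu$ be optimal for $V^\pm_{j-1}(b)$. It can have zero coordinates only for the upper sign, and we then delete them from $T$, which can only decrease $V_j^+$.

Put $a=b\pm\lambda\log\nu$, so that $V_{j-1}^\pm(b)=\mathbb E\Phi_j(a+Y\tau)$. Stationarity in $\nu$ gives

$$\nu=\mathbb E\,p(a+Y\tau)\le p(a)\,\mathbb Ee^{|Y|/\lambda}\le2p(a).$$

Let $s=S\tau$ and $\mathcal I=\mathcal I(\tau)$, evaluated at $a$. In $V_j^\pm(b+x\tau)$ use the trial vector $\nu e^{xs/4-\Lambda(x)}$, where $\Lambda(x)$ normalizes it. With $v=\tau\pm\lambda s/4$, the left side of (A4) is at least

$$\pm\big[\mathbb E\Phi_j(a+Xv)-\mathbb E\Phi_j(a+Y\tau)\big]-\lambda\,\mathbb E\Lambda(X).$$

We expand around $a$ and collect three contributions.

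- We have $\nabla^2\Phi_j[v,v]-\nabla^2\Phi_j[\tau,\tau]=\pm\lambda\mathcal I/2+\theta$ with $0\le\theta\le\lambda\mathcal I/16$. The second-order terms contribute at least $\frac7{32}\lambda\varsigma^2\mathcal I$.
- From $\log z\le z-1$, $\nu\le2p$ and (A1), we get $\mathbb E\Lambda(X)\le\frac1{16}\mathcal I\,\mathbb EX^2e^{|X|/(4\lambda)}\le\frac3{32}\varsigma^2\mathcal I$.
- We have $\operatorname{osc}v\le3/2$ and $\mathcal I(v)\le\frac{25}{16}\mathcal I$. By (A3), the remainder for $X$ is at most $0.4\,\ell\varsigma^2\mathcal I$. The remainder for $Y$ is at most $\ell\varsigma^2\mathcal I$, because $\mathbb E|g|^3e^{|g|/4}\le6$ for a standard Gaussian $g$.

The total is at least $(\lambda/8-1.4\ell)\varsigma^2\mathcal I\ge0$, which proves (A4).

*Conclusion.* Iterate (A4), using $V_I^+(b)=\max b\le V_I^-(b)$, and take $\nu=\pi$ in $V_0^\pm$. Since $L(b-\lambda\log\pi)\le\max(b-2\lambda\log\pi)$, we obtain

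$$\mathcal M(Y,c+\lambda\log\pi)\le\mathcal M(X,c)\le\mathcal M(Y,c-2\lambda\log\pi).$$

Evaluating the leftmost maximum at $t_Y$ gives one half of (A2). For the other half, apply the right inequality to $c+2\lambda\log\pi$ and evaluate at $t_X$.

## Appendix B: Relationship to the interpolating model

Replace $A_{ij}$ by a compound Poisson variable with rate $k/N$ and jumps $w$. The means are unchanged, and under the natural coupling the expected optimal costs change by $O(1)$. Let $X_{ij}$ be this variable, centered and multiplied by $\epsilon$.

Let $\Sigma$ be the set of spin vectors with $n$ negative entries, and put $\mathcal E(X)=\mathbb E\max_\Sigma\sum_{i<j}X_{ij}\sigma_i\sigma_j$. A pair is cut when $(1-\sigma_i\sigma_j)/2=1$, so

$$\Delta_N=\frac{\sqrt k}2\big[\mathcal E(-X)-\mathcal E(X)\big]+O(1).$$

Split $X=X'+X''$ into independent centered parts with rates $(1-2\eta)k/N$ and $2\eta k/N$. For large $N$, each of $\pm2X$, $\pm2X'$, $\pm2X''$ satisfies (A1) with $\ell=4\epsilon\|w\|_\infty$. We apply Appendix A with $\tau_{ij}=\sigma_i\sigma_j/2$. It also applies to free energies, since a free energy is an expected maximum with independent Gumbel variables added to $c$.

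*A hidden random field.* Write $R_{12}=\frac1N\sum_i\sigma_i^1\sigma_i^2$ for the overlap. Consider the Gaussian processes

$$\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j\qquad\text{and}\qquad\frac1{\sqrt N}\sum_{i<j}g_{ij}y_iy_j+m\sum_ig_iy_i.\tag{B1}$$

On $\Sigma$ their covariances are $\frac N2R_{12}^2+O(1)$ and $\frac N2(R_{12}^2-m^4)+O(1)$. Their increment variances thus differ by $O(1)$. By Gaussian interpolation, exchanging one for the other changes expected maxima and free energies by $o(N)$. The second form contains independent random fields precisely because $m\ne0$.

*Replacing $X''$.* We treat $X$; the argument for $-X$ is the same. Let $H'$ and $H''$ be the Hamiltonians of $X'$ and $X''$. Let $\pi=e^{bH'}/Z'$ be the Gibbs measure on $\Sigma$ at $b=\eta^{-1/4}$.

For any Gibbs measure, $\log Z-b\max H$ is at most the entropy, and hence at most the sum of the one-spin entropies. In the Gaussian counterpart of $H'$, written in the second form of (B1), each spin has its own Gaussian field of standard deviation at least $m/2$. Integrating over that field bounds the mean one-spin entropy by $D/b$. By (A2) with the uniform measure, for large $N$,

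$$\mathbb E[\log Z'-b\max H']\le D(1/b+b\epsilon)N,\qquad\mathbb E\max|H''|\le D(\sqrt\eta+\epsilon)N.$$

The second bound also holds for the Gaussian counterpart of $H''$. In either case, a maximizer $\sigma^*$ of $H'+H''$ satisfies $H'(\sigma^*)\ge\max H'-2\max|H''|$. Therefore

$$\mathbb E\log\frac1{\pi(\sigma^*)}\le D\big(\eta^{1/4}+\eta^{-1/4}\epsilon\big)N.$$

Now apply (A2) conditionally on $X'$, with this $\pi$. Replacing $X''$ by Gaussians changes $\sqrt k\,\mathcal E(X)$ by at most $(D\eta^{1/4}+D_\eta\epsilon)N$.

Split these Gaussians into two independent halves, and rewrite one half by (B1). The result is the first three terms of (5), with $u=1$ for $X$ and $u=0$ for $-X$. For general $u$, call the sum of these three terms $H^0$.

*Relaxing the constraint.* If $\sigma$ and $\sigma'$ differ at $\delta N$ sites, then

$$|H^0(\sigma)-H^0(\sigma')|\le\Theta N\sqrt\delta,\qquad\mathbb E\Theta^2\le D_k.$$

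For the Gaussian terms, this follows from the operator norms of the matrices and the Euclidean norm of $(g_i)$. For the Poisson term, apply the Cauchy–Schwarz inequality to the absolute row sums.

A configuration at distance $\delta N$ from $\Sigma$ pays a penalty $2K\delta^2N+O(1)$ in (5). Maximizing $\Theta\sqrt\delta-2K\delta^2$ shows that removing the constraint changes the expected maximum by at most $D_kK^{-1/3}N+o(N)$. The perturbation defined below changes it by $o(N)$. Moreover, $\langle H_u\rangle\ge\max H_u-N\beta^{-1}\log2$ gives

$$\mathbb E\Big\langle\Big(\frac1N\sum_iy_i\Big)^2\Big\rangle\le\frac{D_k}K.$$

Choose $K$ so large that $D_kK^{-1/3}\le k^{-2}$ and $D_k/K\le k^{-2}$. This proves (6), and it keeps the mean magnetization within $1/k$ of $m$.

## Appendix C: Overlaps and the cost of positive temperature

Let $x_0,x_1,\dots$ be independent and uniform on $[1,2]$. Let $h_p(\sigma)$ be independent centered Gaussian processes with covariances $R_{12}^p$. We take

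$$H^{\rm pert}=N^{3/8}\sum_{p\ge1}2^{-p}x_ph_p(\sigma)+x_0N^{-1/8}\sum_i\sigma_i .$$

Given the $x_p$, the logarithm of the partition function has fluctuations $O(\sqrt N)$, by the Efron–Stein inequality and Gaussian concentration. Under this condition, the Ghirlanda–Guerra identities hold asymptotically on average over the $x_p$ [11, Sec. 3.2]. The same convexity argument, applied to $x_0$, shows that on average the magnetization concentrates around its mean.

It therefore suffices to prove our bounds along sequences of $N$ and parameters for which these errors vanish. Passing to a subsequence, the magnetization converges to a constant $\bar m$, with $|\bar m-m|\le1/k$, and the overlap array converges in law. Let $\zeta$ be the limiting law of $R_{12}$. We use the following known facts about the limit.

1. Given the overlaps of $j$ replicas, $R_{1,j+1}$ has law $\frac1j(\zeta+\sum_{l=2}^j\delta_{R_{1l}})$. These are the Ghirlanda–Guerra identities.
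2. Among the three overlaps of three replicas, the two smallest are equal [12].
3. A nonnegative definite array satisfying these identities has nonnegative entries [11, Ch. 2]. Applied to the overlaps minus $\bar m^2$, this gives $R_{12}\ge\bar m^2$.
4. The array is a limit in law of the arrays of Ruelle probability cascades whose overlap laws are finitely supported in $[\bar m^2,1]$ [11, Ch. 2].

Let $q_*$ be the top of the support of $\zeta$, and put $\rho=1-q_*$. We show that $\rho$ is of order at most $\beta^{-2}$, up to a logarithm. This is the scale predicted for the Sherrington–Kirkpatrick model in [13].

Take a continuous $f\ge0$ supported within $\delta$ of $q_*$, with $\int f\,d\zeta>0$, and let

$$V=N^{-3/2}\sum_{i<j}g'_{ij}(\sigma_i^1-\sigma_i^2)(\sigma_j^1-\sigma_j^2).$$

Gaussian integration by parts gives

$$\mathbb E\langle f(R_{12})V\rangle=\beta\sqrt\eta\;\mathbb E\big\langle f(R_{12})\big[(1-R_{12})^2-(R_{13}-R_{23})^2\big]\big\rangle+o(1).$$

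By fact 2, in the limit $|R_{13}-R_{23}|\le\delta$ wherever $f(R_{12})>0$.

On the support of $f$, the vector $\sigma^1-\sigma^2$ has at most $(\rho+\delta)N/2$ nonzero entries. A Gaussian union bound shows that all such vectors satisfy

$$V\le D(\rho+\delta)^{3/2}\sqrt{\log(2e/(\rho+\delta))},$$

apart from an error tending to zero in $L^1$. Let $N\to\infty$, divide by $\int f\,d\zeta$, and let $\delta\to0$. Either $\rho=0$ or $\beta\sqrt\eta\,\rho^2\le D\rho^{3/2}\sqrt{\log(2e/\rho)}$. In both cases

$$\rho\le D_\eta\beta^{-2}\log\beta.$$

By fact 1, the limiting probability that none of $j$ further replicas has overlap above $q_*-\delta$ with $\sigma^1$ is

$$\prod_{l=1}^j\Big(1-\frac{\zeta((q_*-\delta,1])}l\Big),$$

which tends to zero as $j\to\infty$. Given the other replicas, $\sigma^1$ still has the Gibbs law. With probability close to one, it lies in one of $j$ Hamming balls of radius $(\rho+\delta)N/2$.

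The volume of these balls bounds the entropy. Letting $N\to\infty$, then $j\to\infty$, then $\delta\to0$, the mean Gibbs entropy per spin is at most $D_\eta\beta^{-2}\log^2\beta$. Since $F_u-E_u$ lies between zero and this entropy divided by $\beta$, we obtain (7).

## Appendix D: Integration over two rows

For $a,b=\pm1$, let $F_{ab}$ be $\beta^{-1}$ times the logarithm of the partition function restricted to $\sigma_1=a$, $\sigma_2=b$, with the terms containing $g_1$ and $g_2$ omitted. Write

$$F_{ab}=F^0+Jab+sa+tb.$$

The coefficients are independent of $g_1$ and $g_2$. We first integrate over these two fields.

*The two-spin function.* Define

$$\Psi(J,s,t)=\mathbb E\max_{a,b}\big[Jab+(s+\kappa g_1)a+(t+\kappa g_2)b\big].$$

Put $P_\pm=\mathbb P(s+\kappa g_1>\pm J)$ and $P'_\pm=\mathbb P(t+\kappa g_2>\pm J)$. The product $ab$ at the maximum has sign opposite to $J$ exactly when both fields exceed $|J|$ in modulus and favor that sign. Hence

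$$\partial_J\Psi=\begin{cases}1-2[P_+(1-P'_-)+(1-P_-)P'_+],&J\ge0,\\ -1+2[P_-P'_-+(1-P_+)(1-P'_+)],&J\le0.\end{cases}$$

The first expression minus the second is $-2(P_--P_+)(P'_--P'_+)$, which vanishes to second order at $J=0$. Consequently

$$\partial_J^3\Psi=\Psi_1+\operatorname{sgn}(J)\Psi_2,$$

where $\Psi_1,\Psi_2$ and their derivatives up to third order are bounded by $D_\eta$.

The free energy of the four states is their expected maximum after adding $\xi_{ab}/\beta$, where the $\xi_{ab}$ are independent centered Gumbel variables. Define

$$\chi(z)=\mathbb E\operatorname{sgn}\Big(z+\tfrac14\sum_{a,b}ab\,\xi_{ab}\Big),\qquad\Omega=\Psi_1(J,s,t)+\Psi_2(J,s,t)\,\chi(\beta J).$$

The noise in $\chi$ is one quarter of a sum of two independent logistic variables. Thus $\chi'$ is positive and bounded, and $|\chi''|,|\chi'''|\le16\chi'$. Removing the shifts by $x$ and $\xi_{ab}/\beta$ from the smooth factors, and the shift by $x$ from $\chi$, gives

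$$|\phi'''(x)-\mathbb E\Omega|\le D_\eta(\beta|x|+1/\beta).\tag{D1}$$

The same bound holds in the model with Gaussian rows.

*Replacing the rows.* For $i\in\{1,2\}$ and $j\ge3$, multiply the Poisson rate of $W_{ij}$ by $1-\theta$, and add a Gaussian that restores the variance. Write $\partial=\partial/\partial W_{ij}$. The first two Taylor terms cancel in the derivative with respect to $\theta$, leaving

$$\Big|\frac d{d\theta}\mathbb E\Omega\Big|\le\frac{D\epsilon}N\sum_{i,j}\mathbb E\sup|\partial^3\Omega|.\tag{D2}$$

The supremum is over shifts of $W_{ij}$ by at most $\epsilon\|w\|_\infty$, which is less than $1/\beta$ for large $k$.

Let $v_j$ be the sum of the variances of $\sigma_j$ in the four restricted Gibbs measures. Then $|\partial F_{ab}|\le1$, $0\le\partial^2F_{ab}\le\beta v_j$ and $|\partial^3F_{ab}|\le2\beta^2v_j$. The chain rule gives

$$|\partial^3\Omega|\le D_\eta\big[\beta^2+\beta^3v_j+\beta^3\chi'(\beta J)(\partial J)^2\big].\tag{D3}$$

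Under the allowed shifts, $v_j$ and $\chi'(\beta J)$ change by bounded factors, and $\partial J$ changes by at most $Dv_j$. So (D3), evaluated at the unshifted point, also bounds the supremum.

In each restricted measure, $\beta\operatorname{Var}(\sigma_j)$ is the derivative of the mean of $\sigma_j$ with respect to its field. Its integral over that field is $2$. Averaging over $g_j$ gives

$$\mathbb Ev_j\le D_\eta/\beta.\tag{D4}$$

For the last term of (D3), fix $i$ and let $\nabla$ be the gradient in the Gaussian vector $G=(g'_{ij})_{j\ge3}$. Convexity of $F_{ab}$ gives $G\cdot\nabla F_{ab}(G)\ge G\cdot\nabla F_{ab}(0)$. The right side is conditionally Gaussian with variance at most $\eta$. Integration by parts and (D4) therefore yield

$$\mathbb E|G\cdot\nabla F_{ab}|\le\mathbb E[G\cdot\nabla F_{ab}]+2\sqrt\eta\le\frac{\eta\beta}N\sum_j\mathbb Ev_j+2\sqrt\eta\le D_\eta.$$

A second integration by parts gives

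$$\mathbb E[\chi(\beta J)\,G\cdot\nabla J]=\frac\eta N\sum_j\mathbb E\big[\beta\chi'(\beta J)(\partial J)^2+\chi(\beta J)\,\partial^2J\big].$$

The left side and the contribution of $\partial^2J$ are both bounded by $D_\eta$. Hence

$$\frac1N\sum_j\mathbb E\big[\chi'(\beta J)(\partial J)^2\big]\le D_\eta/\beta.$$

The right side of (D2) is thus at most $D_\eta\epsilon\beta^2=D_\eta k^{-1/10}$. Together with (D1), this proves (8).

*The magnetization.* Add an arbitrary field to $\sigma_1$. The third derivatives of the free energy in the $W_{ij}$ are at most $2\beta^2$, so the same replacement changes its mean by at most $Dk^{-1/10}$, uniformly in the field. In both models, the second derivative of this mean in the field is at most $D_\eta$, as in (D4). The first derivatives therefore differ by at most $D_\eta k^{-1/20}$.

By exchangeability and Appendix B, the model with Gaussian rows consequently satisfies

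$$|\mathbb E\langle\sigma_1\rangle-m|\le D_\eta k^{-1/20}.\tag{D5}$$

All bounds in this appendix are uniform in $u$, $K$ and the perturbation parameters.

## Appendix E: The sign of the third derivative

We work in the model with Gaussian rows, where

$$\phi_G'''(0)=2\beta^2\,\mathbb E\big[\langle\sigma_1\sigma_2\rangle^3-\langle\sigma_1\sigma_2\rangle\big].\tag{E1}$$

*Separating two spins.* Remove the direct coupling between sites 1 and 2, and replace $H^{\rm pert}$ by the corresponding perturbation of the other $N-2$ spins. The covariance of the perturbation changes by $O(N^{-1/4})$, and its field tends to zero. By Gaussian interpolation, bounded averages over finitely many replicas change by $o(1)$.

The facts listed in Appendix C apply to the system of $N-2$ spins. Let $\bar m$ and $\zeta$ now refer to that system, and put $q_0=\bar m^2$. In the limit, up to irrelevant constants, spin $i\in\{1,2\}$ adds $\sigma_i(h+z_i)+\omega_i$ to its Hamiltonian, where $h=-K(\bar m-m)$ and

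$$z_i=\sum_{j\ge3}W_{ij}\sigma_j+\sqrt{\frac\eta N}\sum_{j\ge3}g_{ij}y_j+\kappa g_i,\qquad\omega_i=-m\sqrt{\frac\eta N}\sum_{j\ge3}g_{ij}y_j.$$

The two pairs $(z_i,\omega_i)$ are independent Gaussian processes whose limiting covariances are affine in the overlap $R$. The covariance of $z_i$ is $v+R-q_0$, where for large $k$

$$v=\bar m^2+2\eta m(m-\bar m)\in[m^2/2,\,1].$$

The cross-covariance of $z_i$ and $\omega_i$ has slope $-m\eta$.

Gibbs averages with such Gaussian weights are continuous functionals of the law of the overlap array [11, Ch. 1]. By fact 4, it suffices to obtain uniform bounds for finite Ruelle cascades. By (D5), we may assume that $\hat m=\mathbb E\langle\sigma_1\rangle$ lies in $[m/2,(1+m)/2]$.

*The cascade formula.* We use the following form of the Bolthausen–Sznitman invariance; see [14], [11, Chs. 2 and 4] and [15].

Put $\gamma(q)=\beta\zeta([0,q])$. Let $\mathbf z$ be a centered vector Gaussian field on the cascade with covariance $\Gamma_0+(R-q_0)\Gamma$, the self-overlap being $1$. Given a smooth Lipschitz function $\mathcal U(1,\cdot)$, solve

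$$\partial_q\mathcal U+\tfrac12\operatorname{tr}(\Gamma\nabla^2\mathcal U)+\tfrac\gamma2\nabla\mathcal U\cdot\Gamma\nabla\mathcal U=0.$$

Then $\beta^{-1}\mathbb E\log\langle e^{\beta\mathcal U(1,\mathbf z)}\rangle$ is the mean of $\mathcal U(q_0,\cdot)$ under $\mathcal N(0,\Gamma_0)$, and reweighting by $e^{\beta\mathcal U(1,\mathbf z)}$ preserves the law of the overlaps. Given the overlaps, the fields of the reweighted replicas are the endpoints of a branching diffusion. This diffusion starts from $\mathcal N(0,\Gamma_0)$ at time $q_0$, and has covariance $\Gamma$ and drift $\gamma\Gamma\nabla\mathcal U$. Two replicas share their path until the time equal to their overlap, and then move independently.

In our case the terminal function is $\sum_{i=1,2}[\beta^{-1}\log2\cosh\beta(h+z_i)+\omega_i]$. The equation separates, so the two sites are independent given the overlaps. Let $U$ solve

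$$\partial_qU+\tfrac12U_{xx}+\tfrac\gamma2U_x^2=0,\qquad U(1,x)=\beta^{-1}\log2\cosh\beta x.$$

The function $U$ is even and convex in $x$, and $U_x$ increases from $-1$ to $1$. Up to a function of $q$, the contribution of one site to $\mathcal U$ is $\omega+U(q,X)$, where

$$X=h+z-m\eta\int_q^1\gamma.$$

The shifted field satisfies

$$dX_q=\gamma(q)U_x(q,X_q)\,dq+dB_q,\qquad X_{q_0}\sim\mathcal N(h',v),\tag{E2}$$

for a constant $h'$ and a Brownian motion $B$. The process $U_x(q,X_q)$ is a martingale, and equals the conditional mean of the spin. Define $\psi(x)=\mathbb EU(q_0,x+\sqrt v\,g)$, with $g$ standard Gaussian. Then $\hat m=\psi'(h')$, so $h'>0$.

*Reflection.* Let $f$ be bounded, odd, and nonnegative on $[0,\infty)$. We claim that

$$\mathbb Ef(X_q)\ge0.\tag{E3}$$

The drift in (E2) is odd, so paths that have hit zero contribute nothing to this mean. The conditional mean given $X_{q_0}=x$ is therefore odd in $x$ and nonnegative for $x\ge0$. The initial density is at least as large at $x\ge0$ as at $-x$, which proves (E3).

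Now condition on the overlaps of three replicas, labelled so that $q=R_{12}=R_{13}\le R_{23}=q'$. Let $Q$ be the conditional mean of $\sigma_1^1\sigma_1^2\sigma_1^3$. The branching description gives

$$Q=\mathbb E\big[U_x(q,X_q)\,e(X_q)\big],\qquad e(x)=\mathbb E\big[U_x(q',X_{q'})^2\mid X_q=x\big].$$

The function $e$ is even and takes values in $[0,1]$. Applying (E3) to $U_xe$ and to $U_x(1-e)$ gives the key inequality

$$0\le Q\le\hat m.\tag{E4}$$

By (E1) and the conditional independence of the two sites,

$$\phi_G'''(0)=2\beta^2(\mathbb EQ^2-\hat m^2).$$

Differentiating the free energy three times in the field of site 1 gives

$$\psi'''(h')=2\beta^2(\mathbb EQ-\hat m).$$

Since (E4) implies $2\hat mQ-\hat m^2\le Q^2\le\hat mQ$, we conclude that

$$2\hat m\,\psi'''(h')\le\phi_G'''(0)\le\hat m\,\psi'''(h').\tag{E5}$$

*Uniform bounds.* The reflection argument and the identity for $\psi'''$ also hold for a single site with $\omega=0$, $v=0$ and any $h'\ge0$. They show that $U_{xxx}(q_0,x)\le0$ for $x\ge0$. Thus $\frac12U_{xx}(q_0,\cdot)$ is the density of a symmetric unimodal variable $\xi$, and

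$$U(q_0,x)=\mathbb E|x-\xi|+U_\infty$$

for a constant $U_\infty$.

Comparison with the solution having terminal value $x$ gives $U_\infty\ge\frac12\int_{q_0}^1\gamma$. Using $U_x^2\le1$ in the equation gives

$$U(q_0,0)\le\tfrac12\int_{q_0}^1\gamma+\mathbb E|g|+\beta^{-1}\log2.$$

Hence $\mathbb E|\xi|\le2$. Since $\hat m=\mathbb P(|\xi+\sqrt v\,g|<h')$, the Gaussian density bound and Markov's inequality give

$$\hat m\sqrt{\pi v/2}\le h'\le\frac3{1-\hat m}.$$

So $h'$ lies in a compact subset of $(0,\infty)$ depending only on $r$.

A symmetric unimodal law is a mixture of uniform laws on intervals $[-\Lambda,\Lambda]$, and here $\mathbb E\Lambda=2\mathbb E|\xi|\le4$. With $\varphi_v$ the density of $\mathcal N(0,v)$,

$$-\psi'''(h')=\mathbb E\,\frac{\varphi_v(h'-\Lambda)-\varphi_v(h'+\Lambda)}{\Lambda}.$$

The integrand lies between $0$ and $2\|\varphi_v'\|_\infty$. It extends to a continuous, strictly positive function on the compact set formed by the allowed $h'$, the allowed $v$, and $0\le\Lambda\le8$. Since $\mathbb P(\Lambda\le8)\ge1/2$, the expectation lies between two positive constants depending only on $r$. Together with (E5), this proves (9) and completes the proof of the theorem.
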